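\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\fpre}{\hat f_{\mathrm{pre}}}
\newcommand{\PI}{\widehat{\mathrm{PI}}_{(1-\alpha)}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Short Proof of the Width and Coverage\\ Guarantees for UTOPIA}
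\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction interval should be narrow and should contain the response with a
prescribed probability. Fan, Ge and Mukherjee established both properties for
their aggregation method UTOPIA by means of empirical process theory. We give a
short, self-contained proof of their main theorem. Its two Rademacher bounds
come from an inequality about a single observation, proved by comparing a
maximizer with an independent copy of itself. Its Vapnik--Chervonenkis bound
comes from computing one moment. Symmetrization, the contraction principle,
McDiarmid's and Bousquet's inequalities, covering numbers and chaining are not
invoked. We also derive the guarantee for the re-scaled interval from
Hoeffding's inequality at two fixed points. All constants are explicit and at
least as good as the original ones.
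\end{abstract}

\section{Introduction}

A forecast is far more useful when it comes with a reliable measure of its
error. Many procedures supply one in the form of a prediction interval, and
Fan, Ge and Mukherjee \cite{FGM}, building on Liang \cite{Liang}, proposed the
method UTOPIA for combining them. It finds the narrowest band in a given class
that contains every observation, and then shrinks this band to the desired
level. Their main theorem \cite[Section~3.3.1]{FGM} makes three assertions about
the fitted band: a width bound, a coverage bound for Vapnik--Chervonenkis (VC)
classes, and a coverage bound for general classes. A further theorem
\cite[Section~3.4]{FGM} treats the shrunken interval.

The proofs in \cite{FGM} use McDiarmid's inequality, symmetrization, the
contraction principle, Haussler's covering bound, the entropy integral and
Bousquet's inequality. It is natural to ask:
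\begin{center}
\textit{How much of this machinery do the guarantees actually need?}
\end{center}
We show that Hoeffding's lemma and the Sauer--Shelah lemma are enough. Both take
a few lines to prove, and we include their proofs.

The shortest earlier routes known to us are as follows. The width bound and the
general coverage bound are instances of the Rademacher and margin bounds of
\cite{KP,BM}. The standard proof of the margin bound \cite{MRT} combines three
theorems: McDiarmid's inequality, proved with a martingale; symmetrization,
proved with a second sample and random swaps; and contraction, proved by
induction over the coordinates. The VC bound can be deduced from the
$\varepsilon$-net theorem \cite{HW,BEHW}. There one shows that a second sample
is likely to hit the uncovered set many times, permutes the two samples, counts
traces, and inverts a tail bound containing a logarithm. For the shrinking step,
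Vovk's argument for split conformal prediction \cite{Vovk} (see also
\cite{Duchi}) applies Hoeffding's inequality at a population quantile. It does
not account for the calibration points that UTOPIA discards.

Our proof borrows several ideas. A potential that mixes past observations with
future Rademacher terms is used in online learning by Rakhlin, Shamir and
Sridharan \cite{RSS}, and we bound its tail by the method of Hoeffding and Azuma
\cite{Hoeffding,Azuma}. We remove an absolute value as in the two-point proof of
contraction \cite{MZ,Maurer}. The ramp loss is that of \cite{KP,FGM}, and
centering the width at the best feasible function appears in \cite{GMF}. The
identity expressing a moment of the error as a count of held-out sets is used
for support vector machines by Hanneke and Kontorovich \cite{HK}; a related
moment computation occurs in scenario optimization \cite{CG}.

Relative to these arguments, we make three simplifications.
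\begin{enumerate}
\item An independent copy of the \emph{maximizer} turns a centered Lipschitz
loss directly into a Rademacher term; see \eqref{eq:one}. One pass over the
sample then does the work of the three theorems above, and gives both the width
bound and the general coverage bound.
\item For VC dimension at most $k$, the moment of order $2k$ of the uncovered
probability is at most $(4ek/n)^k$. Markov's inequality turns this into the
required bound, with no concentration estimate for a second sample and no
logarithm to remove.
\item The shrinkage factor lies below a given level exactly when one i.i.d.\
average is nonnegative. The number of discarded points therefore never has to be
estimated.
\end{enumerate}

Section~\ref{sec:method} recalls the method, Section~\ref{sec:theory} states the
guarantees, and Section~\ref{sec:app} specializes to aggregation. Complete
proofs are in the Appendix, where the main theorem occupies
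Section~\ref{app:main}.

\section{The UTOPIA Method}\label{sec:method}

Let $Z=(X,Y)$ have law $P$, with $Y$ real, and put $m_0(x)=\E[Y\mid X=x]$. The
data $\cD$ consist of $n$ independent copies $Z_i=(X_i,Y_i)$ of $Z$, independent
of $Z$. We are given a class $\cM$ of centers, a class $\cF$ of squared
half-widths, a level $\alpha\in(0,1)$ and a slack $\delta\ge0$. As in
\cite{FGM}, all of these are fixed in advance.

\medskip\noindent\textbf{Step 1 [Initial estimation].} Let $(\hat m,\fpre)$ solve
\begin{equation}\label{eq:program}
\min_{m\in\cM,\ f\in\cF}\ \frac1n\sum_{i=1}^n f(X_i)
\quad\text{subject to}\quad f(X_i)\ge (Y_i-m(X_i))^2,\quad 1\le i\le n.
\end{equation}

\noindent\textbf{Step 2 [Re-scaling].} For the analysis of this step,
\cite{FGM} splits the data into parts $\cD_1,\cD_2$ of sizes $n_1,n_2$ and runs
Step~1 on $\cD_1$. Define the score
\[
S(x,y)=\frac{(y-\hat m(x))^2}{\fpre(x)+\delta}.
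\]
The denominator is understood to be nonnegative, as it must be for the interval
below to exist; we set $0/0=0$ and $a/0=\infty$ for $a>0$. Let
$S_1,\dots,S_{n_2}$ be the scores of $\cD_2$. Scores above $1$ are discarded,
and the shrinkage factor is the empirical $(1-\alpha)$-quantile of the others:
\begin{equation}\label{eq:lambda}
\hat\lambda=\min\big\{\lambda\ge0:\ \#\{i:\lambda<S_i\le1\}\le
\alpha\,\#\{i:S_i\le1\}\big\}\in[0,1].
\end{equation}
The output $\PI(x,\delta)$ is the closed interval with endpoints
$\hat m(x)\pm\{\hat\lambda(\fpre(x)+\delta)\}^{1/2}$, that is, the set
$\{y:S(x,y)\le\hat\lambda\}$.

\section{Statistical Properties}\label{sec:theory}

\subsection{Preliminaries}

Write $Ph=\int h\,dP$ and $P_nh=n^{-1}\sum_i h(Z_i)$. Following \cite{FGM}, we
suppose that $\|f\|_\infty\le B_\cF$ for all $f\in\cF$ and that the minima
defining the estimators and the approximation errors are attained. We use the
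customary measurability conventions, which are implicit there: estimators are
jointly measurable in the data and their argument, and suprema of empirical
processes can be computed over a countable subclass.

\begin{definition}[Rademacher complexity]
With independent uniform signs $\epsilon_i$, independent of the data,
\[
\cR_n(\cH)=\E\sup_{h\in\cH}\frac1n\sum_{i=1}^n\epsilon_ih(Z_i)\ \ge0 .
\]
If some $h\in\cH$ is not integrable, the positive part of this supremum has
infinite mean, and we read $\cR_n(\cH)=\infty$.
\end{definition}

\begin{definition}[VC dimension]
The \emph{traces} of a family of sets $\cA$ on a finite set $T$ are the sets
$A\cap T$ with $A\in\cA$. The family \emph{shatters} $T$ if every subset of $T$
is a trace, and its VC dimension is the largest size of a shattered set. For a
class of functions, $\VC(\cH)$ is the VC dimension of the subgraphs
$\{(z,s):s<h(z)\}$, $h\in\cH$.
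\end{definition}

We need two elementary facts. The first is Hoeffding's lemma \cite{Hoeffding}:
if $W$ takes values in an interval of length $b$, then
\begin{equation}\label{eq:hoeffding}
\E e^{\theta W}\le\exp(\theta\,\E W+\theta^2b^2/8)\qquad(\theta\in\mathbb R).
\end{equation}
Indeed, the second derivative of $\log\E e^{\theta W}$ is the variance of a law
on that interval, so it is at most $b^2/4$.

The second is the Sauer--Shelah lemma \cite{Sauer,Shelah}: if $1\le k\le N$ and
a family $\cC$ of subsets of $\{1,\dots,N\}$ has VC dimension at most $k$, then
\begin{equation}\label{eq:sauer}
|\cC|\le(eN/k)^k .
\end{equation}
It suffices to show $|\cC|\le x^{-k}(1+x)^N$ for all $k,N\ge0$ and $0<x\le1$,
and to take $x=k/N$. If $N=0$ or $k=0$, then $|\cC|\le1$. Otherwise $|\cC|$ is
the number of traces on $\{1,\dots,N-1\}$ plus the number of those traces that
arise twice. The latter form a family of dimension at most $k-1$, since
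adjoining $N$ to a set they shatter gives a set shattered by $\cC$. Induction on
$N$ gives $|\cC|\le(x^{-k}+x^{1-k})(1+x)^{N-1}$, as required.

\subsection{Initial estimation with $m_0$ known}

For a center $m$, let $f_m(X)$ be the conditional essential supremum of
$(Y-m(X))^2$ given $X$. Thus $f\ge f_m$ means that $f(X)\ge(Y-m(X))^2$ almost
surely. Put $f_0=f_{m_0}$ and
$\Delta(\cF)=\min\{Pf-Pf_0: f\in\cF,\ f\ge f_0\}$. The following result contains
\cite[Theorem~3.5]{FGM}.

\begin{theorem}\label{thm:known}
Let $\cM=\{m_0\}$, $t\ge0$ and $\delta>0$. Each of the following holds with
probability at least $1-e^{-t}$:
\begin{align*}
\E[\fpre(X)\mid\cD]-\E f_0(X)
&\le\Delta(\cF)+2\cR_n(\cF)+4B_\cF\sqrt{t/(2n)},\\
\bbP\big((Y-m_0(X))^2\le\fpre(X)\mid\cD\big)
&\ge1-2e\sqrt{(\VC(\cF)+t)/n},\\
\bbP\big((Y-m_0(X))^2\le\fpre(X)+\delta\mid\cD\big)
&\ge1-2\cR_n(\cF)/\delta-\sqrt{t/(2n)}.
\end{align*}
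\end{theorem}

\subsection{Initial estimation with $m_0$ unknown}

When the center is fitted together with the width, the relevant approximation
error and function class are
\begin{align*}
\Delta(\cM,\cF)&=\min\{Pf-Pf_0:\ m\in\cM,\ f\in\cF,\ f\ge f_m\},\\
\cG&=\{(x,y)\mapsto f(x)-(y-m(x))^2:\ m\in\cM,\ f\in\cF\}.
\end{align*}

\begin{theorem}[Main theorem]\label{thm:main}
Let $(\hat m,\fpre)$ solve \eqref{eq:program}, and let $t\ge0$ and $\delta>0$.
Each of the following holds with probability at least $1-e^{-t}$:
\begin{align}
\E[\fpre(X)\mid\cD]-\E f_0(X)
&\le\Delta(\cM,\cF)+2\cR_n(\cF)+4B_\cF\sqrt{\frac t{2n}},\label{eq:width}\\
\bbP\big((Y-\hat m(X))^2\le\fpre(X)\mid\cD\big)
&\ge1-2e\sqrt{\frac{\VC(\cG)+t}n},\label{eq:vc}\\
\bbP\big((Y-\hat m(X))^2\le\fpre(X)+\delta\mid\cD\big)
&\ge1-\frac2\delta\,\cR_n(\cG)-\sqrt{\frac t{2n}}.\label{eq:margin}
\end{align}
\end{theorem}

Each line implies its counterpart in \cite[Section~3.3.1]{FGM}. The width bound
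there has $4\cR_n(\cF)$ and probability $1-2e^{-t}$. The VC bound has error
$c\sqrt{\VC(\cG)/n}+c\sqrt{t/n}$ with $c$ unspecified, and \eqref{eq:vc} gives
$c=2e$. The last bound is stated there with $\sqrt{2t/n}$.

\begin{remark}[Two-step procedure]
A variant in \cite[Section~3.3.2]{FGM} fits $\hat m$ by regression and then
solves \eqref{eq:program} for $f$ alone. Our coverage proofs use only
feasibility, so \eqref{eq:vc} and \eqref{eq:margin} hold for it too. If $\hat m$
is fitted on separate data, Section~\ref{app:known} allows $\cG$ to be replaced
by $\cF$. That replacement is not valid in general for a center fitted on the
same data: if $\hat m$ interpolates a noisy sample and $\cF$ consists of the
constants in $[0,B_\cF]$, then $\fpre=0$.
\end{remark}

\subsection{Coverage after re-scaling}

Let $p_{n_1}=\bbP(S(Z)\le1\mid\cD_1)$ be the coverage before shrinking, which
the preceding theorems bound from below.

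\begin{theorem}\label{thm:adjust}
Let $(\hat m,\fpre)$ be any estimator based on $\cD_1$. Suppose that, given
$\cD_1$, the score $S(Z)$ has no atom in $[0,1]$. For every $t\ge0$, with
probability at least $1-2e^{-t}$,
\[
\Big|\bbP\big(Y\in\PI(X,\delta)\mid\cD\big)-(1-\alpha)p_{n_1}\Big|
\le\sqrt{\frac t{2n_2}} .
\]
The lower bound on the coverage holds without the assumption on atoms.
\end{theorem}

Taking $t=10\log n_2$ shows that, with probability at least $1-2n_2^{-10}$,
\[
\Big|\bbP\big(Y\in\PI(X,\delta)\mid\cD\big)-(1-\alpha)\Big|
\le(1-\alpha)(1-p_{n_1})+\sqrt{\frac{5\log n_2}{n_2}} .
\]
This is the bound of \cite[Section~3.4]{FGM}, with the factor $2$ improved to
$1-\alpha$ and with no requirement that $n_1,n_2$ be large.

\begin{remark}[The continuity condition]
In \cite{FGM} continuity is stated for $(Y-\hat m(X))/\fpre(X)$, while the proof
uses the absence of ties among the scores. The condition must be read as one on
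the score. For example, let $X$ be uniform on $[1,2]$ and $Y=\pm\sqrt X$ with an
independent uniform sign, and take $\cM=\{0\}$, $\cF=\{x\mapsto x\}$, $\delta=0$.
Then $Y/\fpre(X)$ has a continuous law, but $S(Z)=1$ and the coverage is $1$ for
every $\alpha$.
\end{remark}

\section{Application to Aggregation}\label{sec:app}

Suppose that $\cF$ and $\cM$ consist of linear combinations of $f_1,\dots,f_K$
and of $m_1,\dots,m_L$, respectively. Then $\cG$ lies in the span of the $f_j$
and the degree-two monomials in $y,m_1,\dots,m_L$, which has dimension at most
$d=K+\binom{L+2}2$. Any $d+1$ points therefore satisfy a relation
$\sum_ic_ig(z_i)=0$ for all $g\in\cG$, with some $c_i>0$. No $g$ can be negative
at exactly those $z_i$ with $c_i>0$, so the sets $\{g<0\}$ have VC dimension at
most $d$. By Lemma~\ref{lem:moment}, with probability at least $1-e^{-t}$ the
initial band has coverage at least $1-2e\sqrt{(d+t)/n}$. This makes the coverage
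bound of \cite[Section~4.1]{FGM} explicit.

\section{Conclusion and future research}

The guarantees for UTOPIA follow from one supermartingale, one moment and two
i.i.d.\ averages. Independence enters the first of these one observation at a
time. It may therefore be a convenient starting point for the extension to
serially dependent data that is proposed in \cite{FGM}.

\begin{thebibliography}{99}\small

\bibitem{Azuma} K.~Azuma (1967). Weighted sums of certain dependent random
variables. \emph{T\^ohoku Math. J.} 19, 357--367.

\bibitem{BM} P.~L. Bartlett and S.~Mendelson (2002). Rademacher and Gaussian
complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3,
463--482.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth (1989).
Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 929--965.

\bibitem{CG} M.~C. Campi and S.~Garatti (2008). The exact feasibility of
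randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.} 19,
1211--1230.

\bibitem{Duchi} J.~C. Duchi (2025). A few observations on sample-conditional
coverage in conformal prediction. arXiv:2503.00220.

\bibitem{FGM} J.~Fan, J.~Ge and D.~Mukherjee (2023). UTOPIA: universally
trainable optimal prediction intervals aggregation. arXiv:2306.16549.

\bibitem{GMF} J.~Ge, D.~Mukherjee and J.~Fan (2024). Optimal aggregation of
prediction intervals under unsupervised domain shift. arXiv:2405.10302.

\bibitem{HK} S.~Hanneke and A.~Kontorovich (2026). Sharp margin-based
generalization bounds for realizable SVM. arXiv:2609.17845.

\bibitem{HW} D.~Haussler and E.~Welzl (1987). $\varepsilon$-nets and simplex
range queries. \emph{Discrete Comput. Geom.} 2, 127--151.

\bibitem{Hoeffding} W.~Hoeffding (1963). Probability inequalities for sums of
bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

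\bibitem{KP} V.~Koltchinskii and D.~Panchenko (2002). Empirical margin
distributions and bounding the generalization error of combined classifiers.
\emph{Ann. Statist.} 30, 1--50.

\bibitem{Liang} T.~Liang (2021). Universal prediction band via semi-definite
programming. arXiv:2103.17203.

\bibitem{Maurer} A.~Maurer (2016). A vector-contraction inequality for
Rademacher complexities. arXiv:1605.00251.

\bibitem{MZ} R.~Meir and T.~Zhang (2003). Generalization error bounds for
Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4, 839--860.

\bibitem{MRT} M.~Mohri, A.~Rostamizadeh and A.~Talwalkar (2018).
\emph{Foundations of Machine Learning}, 2nd ed. MIT Press.

\bibitem{RSS} A.~Rakhlin, O.~Shamir and K.~Sridharan (2012). Relax and localize:
from value to algorithms. arXiv:1204.0870.

\bibitem{Sauer} N.~Sauer (1972). On the density of families of sets.
\emph{J. Combin. Theory Ser. A} 13, 145--147.

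\bibitem{Shelah} S.~Shelah (1972). A combinatorial problem; stability and order
for models and theories in infinitary languages. \emph{Pacific J. Math.} 41,
247--261.

\bibitem{Vovk} V.~Vovk (2012). Conditional validity of inductive conformal
predictors. \emph{Proc. Asian Conference on Machine Learning}, PMLR 25,
475--490.

\end{thebibliography}

\appendix
\section{Appendix: Proofs}

All statements are trivial for $t=0$, so let $t>0$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first lemma yields \eqref{eq:width} and \eqref{eq:margin}, and the second
yields \eqref{eq:vc}.

\begin{lemma}\label{lem:pass}
For each $h\in\cH$ let $\ell_h$ be a function with values in an interval of
length $b>0$, and suppose that $|\ell_h-\ell_{h'}|\le|h-h'|$ pointwise for all
$h,h'\in\cH$. Then, with probability at least $1-e^{-t}$,
\[
\sup_{h\in\cH}\,(P\ell_h-P_n\ell_h)\le2\cR_n(\cH)+b\sqrt{t/(2n)} .
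\]
\end{lemma}

\begin{proof}
We may assume that $\cR_n(\cH)<\infty$ and, by passing to an increasing limit,
that $\cH$ is finite. Put $\xi_h(z)=P\ell_h-\ell_h(z)$. We claim that for any
real numbers $(a_h)$ and an independent uniform sign $\epsilon$,
\begin{equation}\label{eq:one}
\E\max_h\{a_h+\xi_h(Z)\}\le\E\max_h\{a_h+2\epsilon h(Z)\}.
\end{equation}
Let $u\in\cH$ be the first maximizer on the left, and let $v$ have the same law
as $u$ but be independent of $Z$. Then $\E a_u=\E a_v$ and
$\E[P\ell_u]=\E[P\ell_v]=\E\,\ell_v(Z)$. So the left side of \eqref{eq:one}
equals
\begin{align*}
\E\Big[\frac{a_u+a_v}2+\ell_v(Z)-\ell_u(Z)\Big]
&\le\E\Big[\frac{a_u+a_v}2+|v(Z)-u(Z)|\Big]\\
&\le\tfrac12\E\max_h\{a_h+2h(Z)\}+\tfrac12\E\max_h\{a_h-2h(Z)\}.
\end{align*}
For the last step, insert whichever of $u,v$ is larger at $Z$ into the first
maximum and the other into the second. This proves \eqref{eq:one}.

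For $0\le k\le n$ define
\[
V_k=\E\Big[\max_h\Big\{\sum_{i\le k}\xi_h(Z_i)+2\sum_{i>k}\epsilon_ih(Z_i)\Big\}
\ \Big|\ Z_1,\dots,Z_k\Big],
\]
so that $V_0=2n\cR_n(\cH)$ and $V_n=n\max_h(P\ell_h-P_n\ell_h)$. Apply
\eqref{eq:one} to the $k$th term, conditionally on $(Z_i,\epsilon_i)_{i\ne k}$
and with $a_h$ the sum of the other terms. This gives
$\E[V_k\mid Z_1,\dots,Z_{k-1}]\le V_{k-1}$. Changing $Z_k$ moves each
$\xi_h(Z_k)$, and hence $V_k$, by at most $b$. By \eqref{eq:hoeffding}, for
$\theta>0$,
\[
\E[e^{\theta V_k}\mid Z_1,\dots,Z_{k-1}]\le e^{\theta V_{k-1}+\theta^2b^2/8},
\qquad\text{and so}\qquad
\E e^{\theta(V_n-V_0)}\le e^{n\theta^2b^2/8}.
\]
With $\theta=b^{-1}\sqrt{8t/n}$, Markov's inequality gives
$\bbP\big(V_n-V_0>b\sqrt{nt/2}\big)\le e^{t-2t}=e^{-t}$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $\cA$ be a family of sets of VC dimension at most $d$. Let $\hat A\in\cA$ be
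a function of $Z_1,\dots,Z_n$ that almost surely contains none of these points.
Then $P(\hat A)\le2e\sqrt{(d+t)/n}$ with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
If $d=0$, then $\cA$ has a single member, which must be a null set. Otherwise
put $k=d+\lfloor t\rfloor\ge\max(d,t)$, and draw $N=n+2k$ independent points
from $P$. Call a set $J\subseteq\{1,\dots,N\}$ a trace if $J=\{i:Z_i\in A\}$ for
some $A\in\cA$.

With probability $\E[P(\hat A)^{2k}]$ the last $2k$ points all fall in $\hat A$,
and then their indices form a trace. By exchangeability, every set of $2k$
indices is a trace with at least this probability. There are never more than
$(eN/k)^k$ traces, by \eqref{eq:sauer}. Since $\binom N{2k}\ge(N/(2k))^{2k}$,
\[
\E[P(\hat A)^{2k}]\le\frac{(eN/k)^k}{\binom N{2k}}\le\Big(\frac{4ek}N\Big)^k .
\]
By Markov's inequality, $P(\hat A)^2>4e^2k/N$ has probability at most
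$e^{-k}\le e^{-t}$. Finally, $k/N\le(d+t)/n$.
\end{proof}

We now prove the theorem. Put $\hat g(x,y)=\fpre(x)-(y-\hat m(x))^2$. Then
$\hat g\in\cG$, and $\hat g(Z_i)\ge0$ for all $i$.

\medskip\noindent\textbf{Width.} Let $(m^\star,f^\star)$ attain
$\Delta(\cM,\cF)$. This pair is almost surely feasible for \eqref{eq:program},
so $P_n(\fpre-f^\star)\le0$. Lemma~\ref{lem:pass} with $\cH=\cF$,
$\ell_f=f-f^\star$ and $b=4B_\cF$ gives \eqref{eq:width}.

\medskip\noindent\textbf{Coverage for a general class.} Apply
Lemma~\ref{lem:pass} with $\cH=\cG$, $\ell_g=\min\{\delta,\max(-g,0)\}$ and
$b=\delta$. Since $P_n\ell_{\hat g}=0$ and
$P\ell_{\hat g}\ge\delta\,P(\hat g<-\delta)$, we obtain \eqref{eq:margin}.

\medskip\noindent\textbf{Coverage for a VC class.} If the sets $\{g<0\}$,
$g\in\cG$, shatter $z_1,\dots,z_j$, then finitely many $g$ suffice to do so, and
their subgraphs shatter $(z_1,-\eta),\dots,(z_j,-\eta)$ for small $\eta>0$.
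These sets therefore have VC dimension at most $\VC(\cG)$, and
Lemma~\ref{lem:moment} with $\hat A=\{\hat g<0\}$ gives \eqref{eq:vc}. \qed

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

The width bound is \eqref{eq:width} with $\cM=\{m_0\}$. The coverage bounds hold
for any fixed center $m$. Put $s(z)=(y-m(x))^2$. For the bound with slack,
repeat the argument above with $\cH=\cF$ and
$\ell_f=\min\{\delta,\max(s-f,0)\}$. For the VC bound, if the sets $\{f<s\}$
shatter finitely many points $z_i=(x_i,y_i)$, then the subgraphs of $\cF$
shatter the points $(x_i,s(z_i)-\eta)$ for small $\eta>0$. Thus
Lemma~\ref{lem:moment} applies to $\hat A=\{\fpre<s\}$ with $d=\VC(\cF)$. \qed

\subsection{Proof of Theorem~\ref{thm:adjust}}

Condition on $\cD_1$ and let $F$ be the distribution function of $S(Z)$. The
coverage is $F(\hat\lambda)$, and $p_{n_1}=F(1)$. Put $\mu=(1-\alpha)F(1)$ and
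$\eta=\sqrt{t/(2n_2)}$. For $q\in[0,1]$, definition \eqref{eq:lambda} says that
\[
\hat\lambda\le q\quad\Longleftrightarrow\quad
W(q):=\frac1{n_2}\sum_{i=1}^{n_2}
\Big(\one\{S_i\le q\}-(1-\alpha)\one\{S_i\le1\}\Big)\ge0 .
\]
The summands are i.i.d., lie in $[\alpha-1,\alpha]$ and have mean $F(q)-\mu$. By
\eqref{eq:hoeffding} with $\theta=\pm4\eta$ and Markov's inequality, $W(q)$
deviates from its mean by at least $\eta$ in a given direction with probability
at most $e^{-2n_2\eta^2}=e^{-t}$. The same holds for $W(q-)$, in which
$S_i\le q$ is replaced by $S_i<q$.

\medskip\noindent\textbf{Upper bound.} As $\hat\lambda\le1$, we may assume
$\mu+\eta<F(1)$. Since there are no atoms in $[0,1]$, some $q\in[0,1]$ has
$F(q)=\mu+\eta$. If $F(\hat\lambda)>\mu+\eta$, then $\hat\lambda>q$, so
$W(q)<0$. This has probability at most $e^{-t}$, because $\E W(q)=\eta$.

\medskip\noindent\textbf{Lower bound.} We may assume $\mu>\eta$. Let $q\in[0,1]$
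be the least number with $F(q)\ge\mu-\eta$. If $F(\hat\lambda)<\mu-\eta$, then
$\hat\lambda<q$, so $W(q-)\ge W(\hat\lambda)\ge0$. This has probability at most
$e^{-t}$, because $\E W(q-)=F(q-)-\mu\le-\eta$. \qed

\end{document}
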